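\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\def\E{{\bf E}}
\def\P{{\bf P}}
\def\F{{\cal F}}
\def\U{{\cal U}}
\def\D{{\cal D}}
\def\e{\varepsilon}
\def\Ind{{\mathbb I}}
\title{Controlled options: the cost of keeping the writer informed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The holder of a controlled option chooses an exercise rate in continuous time, and the writer's hedge has to follow this choice. We study the capital needed when the choice reaches the writer only through separate notices. The setting is the Black--Scholes model, with a fixed total volume and a payoff linear in the control, for a class that includes the stock, calls and puts. With $n$ notices, the least capital exceeds the fair price by an amount between the orders $n^{-2}$ and $n^{-1/2}$, and both orders occur. With a small fee $\mu$ per notice, the excess is determined, up to constant factors, by an ordinary stochastic control problem. For the call, it has order $\mu^{2/3}$ if the interest rate is positive and $\mu^{1/3}|\log\mu|^{-2/3}$ if it is zero. The lower bounds hold for all non-anticipating rules for the timing and content of the notices.
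\end{abstract}

\section{Introduction}
Many derivatives leave some decisions to the holder, and the writer adjusts the hedge when these decisions become known. For American and multiple exercise options, little communication is needed. If there are $k$ rights, the writer can hedge from the fair price knowing only the $k$ exercise times; see, e.g., Dolinsky {\it et al} (2011).

Dokuchaev (2013) introduced controlled options as a limit of these contracts, with the exercise times replaced by a weight process $u$. His Theorem 4.1 gives the fair price $c_F$ as the supremum over $u$ of the expected discounted payoff. Its proof replicates the payoff separately for each $u$. The writer, however, needs one rule that works for all $u$, and learns about $u$ from reports or meter readings. We ask how far this theorem can be strengthened by limiting what the writer is told.

We consider options with a fixed volume and a payoff linear in $u$, in the Black--Scholes model, under the regularity condition (\ref{cond}). We show that no fixed number of notices allows hedging from $c_F$. With $n$ notices, the premium over $c_F$ is at least of order $n^{-2}$ and at most of order $n^{-1/2}$, and neither exponent can be improved. The main result concerns a fee $\mu$ per notice. For every contract of the class, the premium then has the same order as the gain that the holder would make from an explicit extra reward for keeping $u$ away from its bounds. From this we compute the order for several contracts, including the call.

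The closest earlier work is Aksamit {\it et al} (2021). In discrete time, they show that a fixed delay in observing the holder's actions is priced as if the holder could look ahead. The value of a short look ahead in optimal stopping was estimated by Bayraktar and Zhou (2013) and Ernst {\it et al} (2017). In these works the flow of information is prescribed. Here it is optimized, and the notice times may depend on the hidden control, so that silence also carries information. We know of no earlier lower bound in this setting.

Some of our tools have known sources. Pathwise maximization against a martingale goes back to Rogers (2002); see also Brown {\it et al} (2010). Bender and Dokuchaev (2017) obtained a martingale dual for $c_F$, and Lemma \ref{Ldual} adapts this duality to a modified reward. Rebalancing at hitting times is familiar from discrete hedging; see Fukasawa (2011).

Section \ref{S2} describes the options, and Section \ref{S3} describes the market and the hedging schemes. Section \ref{S4} treats a limited number of notices, and Section \ref{S5} treats a fee per notice. All proofs are collected in the Appendix.

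\section{Controlled options with notices: definition and examples}\label{S2}
Let $S_t$ be the price of a risky asset. The holder chooses an adapted exercise rate in $[0,L]$ with total volume one, where $LT>1$. We write this rate as $Lu_t$ and put $a=1/L\in(0,T)$. Thus the class $\U$ of controls consists of the progressively measurable processes with
\[
u_t\in[0,1],\qquad \int_0^Tu_t\,dt=a,
\]
and the payment at time $T$ is $L\int_0^Tu_tf(S_t,t)\,dt$.

Throughout the paper, $f=\varphi^+$, where $\varphi\in C^{2,1}((0,\infty)\times[0,T])$ and, for some $C,x_0>0$,
\begin{equation}\label{cond}
C^{-1}\le|\varphi'_x|\le C,\qquad
|\varphi|+|\varphi'_t|+x^2|\varphi''_{xx}|\le C(1+x),\qquad
\min_t\varphi(x_0,t)>0.
\end{equation}
This covers $x$, $(x-K)^+$ and $(K-x)^+$ for $K>0$, with or without the interest factor $e^{r(T-t)}$. These include all the examples of $f$ listed in Section 2 of Dokuchaev (2013).

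The writer observes $S$ continuously, but learns about $u$ before time $T$ only from {\em notices}. The reporting rule is agreed in advance. For example, a meter can be read at fixed dates, or whenever the price has moved by a given amount. A notice can also be triggered by the volume used, or by the writer's current hedging error. It may disclose the whole past of $u$, but it does not bind the holder's later choices.

\section{Market model}\label{S3}
We work under the risk neutral measure $\P$, so that
\[
dS_t=S_t(r\,dt+\sigma\,dw_t),
\]
with constants $r\ge0$, $\sigma>0$ and $S_0>0$. The filtration $\F_t$ is the augmented filtration of the Wiener process $w$. Put $Y_t=Le^{-rT}\varphi(S_t,t)$ and $X=Y^+$. The discounted payoff and the fair price are
\[
F_u=\int_0^Tu_tX_t\,dt,\qquad c_F=\max_{u\in\U}\E F_u.
\]
The maximum is attained because $\U$ is weakly compact in $L_2(dt\times d\P)$. A maximizer is called an optimal control.

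Let $b$ be the drift of $Y$. By Tanaka's formula,
\begin{equation}\label{dec}
X=X_0+A+M,\qquad dA_t=\Ind_{\{X_t>0\}}b_t\,dt+d\ell_t,\qquad dM_t=\nu_t\,dw_t.
\end{equation}
Here $\ell$ is continuous and non-decreasing, it grows only when $Y=0$, and
\[
\nu_t=\Ind_{\{X_t>0\}}Le^{-rT}\sigma S_t\,\varphi'_x(S_t,t).
\]
We write $x\asymp y$ if $x/y$ stays between two positive constants that depend only on the model and the contract. By (\ref{cond}), $|\nu_t|\asymp S_t$ on $\{X_t>0\}$. The maxima of $X$, $|b|$, $S$ and $1/S$, and the total variation of $A$, have moments of all orders.

\subsection*{Admissible hedging schemes}
The market is complete, so we identify a self-financing strategy with its discounted wealth, which is a continuous martingale.

\begin{definition}\label{scheme}
A scheme with initial wealth $c$ assigns two processes to each $u\in\U$. The first is a continuous martingale $V^u$ with $V^u_0=c$. The second is an adapted, right-continuous, non-decreasing, integer-valued process $N^u$ with $N^u_0=0$. Whenever $u=u'$ on $[0,\tau]$ for a stopping time $\tau\le T$, the following must hold almost surely:
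\begin{itemize}
\item[(i)] $N^u=N^{u'}$ on $[0,\tau]$;
\item[(ii)] $V^u_t=V^{u'}_t$ for all $t$ such that $\max(N^u_t,N^{u'}_t)\le N^u_\tau$.
\end{itemize}
\end{definition}

The process $N^u$ counts the notices. Condition (i) says that they do not anticipate the control. Condition (ii) says that the writer cannot distinguish two controls until one of them produces a notice after they have separated.

\section{The price with a limited number of notices}\label{S4}
\begin{definition}
The price $c_n$ is the infimum of the initial wealth over all schemes such that $N^u_T\le n$ and $V^u_T\ge F_u$ a.s.\ for every $u\in\U$.
\end{definition}

We call the contract {\em singular} if some optimal control satisfies $0<u_t<1$ on a subset of $\{X_t>0\}$ of positive $dt\times d\P$ measure. An example is the forward price $f(x,t)=e^{r(T-t)}x$, for which every control is optimal.

\begin{theorem}\label{Tn}
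Under condition (\ref{cond}), there is $C>0$ such that
\[
C^{-1}n^{-2}\le c_n-c_F\le Cn^{-1/2},\qquad n\ge1.
\]
If the contract is singular, then $c_n-c_F\asymp n^{-1/2}$. If $f(x,t)=x$ and $r>0$, then $c_n-c_F\asymp n^{-2}$.
\end{theorem}

In the last example, the optimal control is deterministic and switches once. The premium is still positive, because the writer must also cover the controls that are nearly optimal.

\section{Pricing with a fee for notices}\label{S5}
Now let the number of notices be unrestricted, and let each one cost the writer $\mu>0$ in discounted units. Let $c(\mu)$ be the infimum of the initial wealth over all schemes such that
\[
V^u_T\ge F_u+\mu N^u_T\quad\hbox{a.s.\ for every }u\in\U.
\]
The premium is $\Pi(\mu)=c(\mu)-c_F$. All statements below are for small $\mu$.

\subsection{Pricing via an auxiliary control problem}
Put $m(u)=\min(u,1-u)$ and
\[
\Gamma_\mu(u)=\E\int_0^T\Bigl(u_tX_t+\mu^{1/3}|\nu_t\,m(u_t)|^{2/3}\Bigr)dt,\qquad
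\Psi(\mu)=\max_{u\in\U}\Gamma_\mu(u)-c_F.
\]
This is a concave problem with full observation. It has the same state variables as the problem for $c_F$, namely the price and the remaining volume.

\begin{theorem}\label{Tmain}
Under condition (\ref{cond}), $\Pi(\mu)\asymp\Psi(\mu)$.
\end{theorem}

The extra reward has a simple informal explanation. In time $\delta$, the holder can shift a volume $m\delta$ in either direction. This creates an unhedged amount of order $|\nu|m\delta^{3/2}$. If notices are $\delta$ apart, the cost per unit of time is about $|\nu|m\delta^{1/2}+\mu/\delta$. The minimum over $\delta$ has order $\mu^{1/3}|\nu m|^{2/3}$.

\subsection{The range of the premium}
\begin{theorem}\label{Trange}
Let condition (\ref{cond}) hold.
\begin{itemize}
\item[(i)] There is $C>0$ such that $C^{-1}\mu^{2/3}\le\Pi(\mu)\le C\mu^{1/3}$.
\item[(ii)] If the contract is singular, then $\Pi(\mu)\asymp\mu^{1/3}$. Otherwise $\Pi(\mu)=o(\mu^{1/3})$.
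\item[(iii)] For each $\gamma\in[1/3,2/3]$, there is $f$ satisfying (\ref{cond}) with $\Pi(\mu)\asymp\mu^\gamma$.
\end{itemize}
\end{theorem}

\subsection{Case of the call option}
By the analog of Merton's theorem in Dokuchaev (2013, Theorem 5.3), the call should be exercised as late as possible for every $r\ge0$. The premium nevertheless changes its order at $r=0$.

\begin{theorem}\label{Tcall}
Let $f(x,t)=e^{r(T-t)}(x-K)^+$ with $K>0$. Then
\[
\Pi(\mu)\asymp\begin{cases}\mu^{2/3},& r>0,\\ \mu^{1/3}|\log\mu|^{-2/3},& r=0.\end{cases}
\]
\end{theorem}

\begin{remark}{\rm
The estimates remain true if the writer must cover all controls with $\int_0^Tu_t\,dt\le a$, since the schemes of Lemma \ref{Lmeter} cover them. For the put, Theorems \ref{Tn}, \ref{Tmain} and \ref{Trange} apply, but we have not evaluated the order of $\Psi$. Nonlinear functions of the integral and normalized weights are not treated here.
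}\end{remark}

\section*{Appendix: Proofs}
\setcounter{equation}{0}\setcounter{lemma}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

Put $\e=\mu^{1/3}$. The letters $C$ and $\kappa$ denote positive constants that depend only on the model and the contract and may change from line to line. Integrals without limits are over $[0,T]$. Put
\[
q^u_t=a-\int_0^tu_s\,ds,\qquad R^u_t=\min(q^u_t,\;T-t-q^u_t).
\]
Thus $R^u$ is the smaller of the remaining volume and the remaining idle time, and it is non-increasing. For $u\in\U$, integration by parts gives
\begin{equation}\label{parts}
F_u=aX_0+\int q^u\,dA+\int q^u\,dM.
\end{equation}
We also use the elementary inequalities
\begin{equation}\label{elem}
\int_t^Tm(u_s)\,ds\le R^u_t,\qquad \e|\nu m|^{2/3}\le\mu\nu^2+m.
\end{equation}

For a progressively measurable $v$ with values in $[0,1]$, define $\pi v\in\U$ by $q^{\pi v}_t=\min((q^v_t)^+,T-t)$. The map $\pi$ is non-anticipating, and it leaves $v$ unchanged as long as $0\le q^v_t\le T-t$. Moreover, $|q^{\pi v}-q^u|\le|q^v-q^u|$ for all $u\in\U$.

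\subsection*{Lower bounds for all schemes}
Suppose that the holder has two alternatives in some period. If one of them produces a notice, the writer risks the fee. If neither does, the same portfolio has to cover both. The first lemma adds up these costs.

\begin{lemma}\label{Ltree}
Let $\tau_0\le\dots\le\tau_n\le T$ be stopping times, and let $u^s\in\U$ for $s\in\{0,1\}^n$. Write $q^s=q^{u^s}$. Suppose that, whenever $s$ and $s'$ differ only in digit $j$,
\[
u^s=u^{s'}\ \hbox{on }[0,\tau_{j-1}],\qquad
\Bigl|\int_{\tau_{j-1}}^{\tau_j}(q^s-q^{s'})\,dM\Bigr|=|\xi_j|,
\]
where $\xi_j$ does not depend on $s$. Then
\[
c(\mu)\ge aX_0+\E\min_s\int q^s\,dA+\frac12\sum_{j=1}^n\E\min(\mu,|\xi_j|).
\]
\end{lemma}

{\it Proof.} Take a scheme with initial wealth $c$ that covers the payoff and the fees. Since $\mu N^s_T\le V^s_T$, each $N^s_T$ is integrable. Put
\[
G^s_t=\int_0^tq^s\,dM-V^s_t,\qquad U_t=\max_s\,(G^s_t+\mu N^s_t).
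\]
Each $G^s$ is a martingale, so $U$ is a submartingale with $U_0=-c$.

Let $s$ and $s'$ differ only in digit $j$. Then $G^s=G^{s'}$ and $N^s=N^{s'}$ at $\tau_{j-1}$. We claim that
\begin{equation}\label{step}
U_{\tau_j}\ge\tfrac12\bigl(G^s_{\tau_j}+G^{s'}_{\tau_j}\bigr)+\mu N^s_{\tau_{j-1}}+\tfrac12\min(\mu,|\xi_j|).
\end{equation}
If either control produces a notice in $(\tau_{j-1},\tau_j]$, this follows by bounding the maximum from below by the average. Otherwise $V^s_{\tau_j}=V^{s'}_{\tau_j}$, so $|G^s_{\tau_j}-G^{s'}_{\tau_j}|=|\xi_j|$. The larger of the two values then exceeds their average by $|\xi_j|/2$.

Condition (\ref{step}) on $\F_{\tau_{j-1}}$, maximize over $s$, and take expectations. This gives
\[
\E U_{\tau_j}\ge\E U_{\tau_{j-1}}+\tfrac12\E\min(\mu,|\xi_j|).
\]
The $2^n$ hedging inequalities hold simultaneously a.s., so (\ref{parts}) yields $U_T\le-aX_0-\min_s\int q^s\,dA$. Summing over $j$ proves the lemma. $\Box$

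\medskip
We next build such a family close to a given $u\in\U$. Take stopping times
\[
\alpha=\tau_0\le\tau_1\le\dots\le\beta\le T
\]
and a progressively measurable $p$ with $0\le p\le m(u)$ on $(\alpha,\beta]$. The interval $(\tau_{j-1},\tau_j]$ is called round $j$. On it we put $z_t=\int_{\tau_{j-1}}^tp_s\,ds$, and we assume that
\begin{equation}\label{qv}
\int_{\tau_{j-1}}^{\tau_j}z_t^2\nu_t^2\,dt\le\mu^2.
\end{equation}
A round is {\em opened} if $\tau_{j-1}<\beta$. An opened round is {\em short} if (\ref{qv}) is strict. Let $n_o$ and $n_s$ be the numbers of opened and short rounds.

\begin{lemma}\label{Lround}
Let $\E n_s<\infty$. Let $\eta\ge0$ be a non-decreasing process with $\E\eta_T^2<\infty$, such that $z\le\eta$ on every round and $\eta\le R^u$ on $(\alpha,\beta]$. Then, for an absolute constant $\gamma_0>0$,
\[
c(\mu)\ge\E F_u+\gamma_0\mu\E n_o-\mu\E n_s
-\E\int_\alpha^T\Bigl(\eta_T-\int_{\beta\wedge t}^tm(u_s)\,ds\Bigr)^+|dA_t|.
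\]
\end{lemma}

{\it Proof.} Fix $n$ and $s\in\{0,1\}^n$. Define a continuous process $Z^s$ as follows. It is zero on $[0,\alpha]$. In round $j\le n$, its derivative is $-s_jp$ if $Z^s_{\tau_{j-1}}>0$, and $s_jp$ otherwise. It is constant on $[\tau_n,\beta]$. After $\beta$, it moves towards zero at speed $m(u)$ and stops there.

In round $j$ we have $|Z^s_t|\le\max(|Z^s_{\tau_{j-1}}|,z_t)$. Hence $|Z^s|\le\eta\le R^u$ on $(\alpha,\beta]$. The process $u-\dot Z^s$ has values in $[0,1]$, and we put $u^s=\pi(u-\dot Z^s)$. Then $q^s=q^u+Z^s$ on $[0,\beta]$, and
\[
|q^s_t-q^u_t|\le\Ind_{\{t>\alpha\}}\Bigl(\eta_T-\int_{\beta\wedge t}^tm(u)\Bigr)^+,\qquad t\le T.
\]
Lemma \ref{Ltree} applies with $\xi_j=\int_{\tau_{j-1}}^{\tau_j}z\,dM$.

Let $Q_j$ be the left side of (\ref{qv}), and let $\zeta$ be an independent standard normal variable. Since $Q_j$ is bounded, $\E[\exp(iy\xi_j+y^2Q_j/2)|\F_{\tau_{j-1}}]=1$ for real $y$. Therefore $\xi_j+(\mu^2-Q_j)^{1/2}\zeta$ has conditional law $N(0,\mu^2)$. It equals $\xi_j$ on an opened round that is not short. With $\gamma_0=\frac12\E\min(1,|\zeta|)$, we obtain
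\[
\tfrac12\E\min(\mu,|\xi_j|)\ge\gamma_0\mu\,\P(\hbox{round $j$ is opened})-\mu\,\P(\hbox{round $j$ is short}).
\]
It remains to use (\ref{parts}) and let $n\to\infty$. $\Box$

\begin{lemma}\label{Luniv}
For small $\mu$, $\Psi(\mu)\ge\kappa\e^2$ and $\Pi(\mu)\ge\kappa\e^2$.
\end{lemma}

{\it Proof.} Let $u^*$ be optimal, and write $q^*,R^*$ for $q^{u^*},R^{u^*}$. For small $h>0$, put
\[
\theta=\inf\{t:R^*_t\le h\},\qquad \rho=\inf\{t:R^*_t=0\},\qquad \bar\rho=(\rho+4h)\wedge T.
\]
Then $\theta\le T-2h$, and $\theta\uparrow\rho$ as $h\downarrow0$. We will slow down the use of the last $h$ units of volume or of idle time, at a cost $O(h^2)$.

{\it Step 1: $\E X_\rho>0$.} The first $h$ units of volume after $\theta$ are used by time $(\rho+h)\wedge T$, because either $q^*_\rho=0$ or $u^*=1$ after $\rho$. Remove them and call the resulting process $v$. By dominated convergence,
\[
\E\int vX\,dt=c_F-h\E X_\rho+o(h).
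\]
For $\vartheta=h/(T-a+h)$, the process $(1-\vartheta)v+\vartheta$ belongs to $\U$. Comparing it with $u^*$ and letting $h\to0$ gives
\[
(T-a)\E X_\rho\ge\E\int(1-u^*)X\,dt.
\]
By (\ref{cond}), with positive probability $X$ is positive for a time longer than $a$. So the right side is positive.

Put $g=\min(X,S)$, and fix $\kappa_0>0$ such that $\P(g_\rho>\kappa_0)>0$ and $\P(g_\rho=\kappa_0)=0$. Consider the events
\[
E=\{g_\theta>\kappa_0\},\qquad E'=\{g>\kappa_0\hbox{ on }[\theta,\bar\rho]\}\subset E.
\]
As $h\to0$, both indicators tend a.s.\ to that of $\{g_\rho>\kappa_0\}$.

{\it Step 2: the modified control.} For $t\ge\theta$, let $W_t=\int_\theta^tu^*$ if $q^*_\theta=h$, and $W_t=\int_\theta^t(1-u^*)$ otherwise. In both cases $W_T=h$. Put
\[
\chi=T\wedge\inf\{t\ge\theta:g_t\le\kappa_0\},\qquad \chi'=\chi\wedge(T-2h).
\]
Outside $E$, let $\bar W=W$. On $E$, let
\[
\bar W_t=\min_{\theta\le s\le t}\bigl(W_s+(t-s)/2\bigr),\qquad \theta\le t\le\chi'.
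\]
This function has slope in $[0,1/2]$, and the slope equals $1/2$ where $\bar W<W$. If $\chi'=T-2h$, continue $\bar W$ linearly to $\bar W_T=h$. If $\chi'<T-2h$, continue it as $\min(W_t,\bar W_{\chi'}+t-\chi')$.

Let $u=u^*$ before $\theta$. After $\theta$, let $u$ be related to $\bar W$ as $u^*$ is to $W$. Then $u\in\U$ and $|q^u-q^*|=|\bar W-W|\le h$. The set where $\bar W\ne W$ has measure at most $4h$ and lies in $[\theta,\chi'+2h]$.

On $E$, the process $\ell$ is constant on $[\theta,\chi']$, and $Y_{\chi'}\ge\kappa_0$. Since $d\ell=dY^-+\Ind_{\{Y\le0\}}dY$,
\[
\E\,\Ind_E(\ell_{\chi'+2h}-\ell_{\chi'})\le\kappa_0^{-1}\E(Y_{\chi'+2h}-Y_{\chi'})^2+2h\E\max|b|\le Ch.
\]
By (\ref{dec}) and (\ref{parts}),
\begin{equation}\label{loss}
\E F_u\ge c_F-Ch^2.
\end{equation}

On $E'$, the slope of $\bar W$ never exceeds $1/2$, and $\bar W_{\bar\rho}=h$. Indeed, if $\rho+4h>T$, then $\bar\rho=T$ and $\chi'=T-2h$. If $\rho+4h\le T$, then $W_\rho=h$, since otherwise $T-\rho=h-W_\rho\le h$. In this case $\bar W$ reaches $h$ by time $\rho+2h\le\chi'$. Consequently,
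\begin{equation}\label{window}
\int_\theta^{\bar\rho}m(u_t)\,dt=h\quad\hbox{on }E'.
\end{equation}
We have $\nu^2\ge\kappa_1>0$ wherever $g>\kappa_0$, and $m^{2/3}\ge m$. Hence $\Psi(\mu)\ge\kappa\e h-Ch^2$. Taking $h$ to be a small multiple of $\e$ proves the first bound.

{\it Step 3: the bound for $\Pi$.} Put $\bar\eta=(3\mu^2/\kappa_1)^{1/3}\asymp\e^2$. Let $h$ again be a fixed multiple of $\e$, so that $\bar\eta<h/2$ for small $\mu$. We apply Lemma \ref{Lround} with $\alpha=\theta$, $p=m(u)$, $\eta=\bar\eta\Ind_E$ and
\[
\beta=\chi\wedge\inf\Bigl\{t\ge\theta:\ \int_\theta^tm(u)=h/2\ \hbox{ or }\ R^u_t\le\bar\eta\Bigr\}.
\]
Each round ends when equality is reached in (\ref{qv}), or at $\beta$. Hence $n_s\le1$. Within a round,
\[
\mu^2\ge\kappa_1\int_{\tau_{j-1}}^t z^2p\,ds=\kappa_1z_t^3/3,
\]
so $z\le\bar\eta$.

On $E'$, (\ref{elem}) and (\ref{window}) show that $\int_\alpha^\beta m(u)=\int_\beta^{\bar\rho}m(u)=h/2$. Thus $n_o\ge h/(2\bar\eta)$ on $E'$, and the last term in Lemma \ref{Lround} is at most
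\[
\bar\eta\,\E\Bigl(\int_\theta^{\bar\rho}|dA|+\Ind_{E\setminus E'}\int|dA|\Bigr)=o(\e^2).
\]
Together with (\ref{loss}), this gives $\Pi(\mu)\ge\kappa\e h-Ch^2-o(\e^2)$. Choose $h/\e$ small. $\Box$

\subsection*{Duality and the construction of schemes}
For a square integrable martingale $\lambda$, put
\[
D=X-\lambda,\qquad B=\e S^{2/3},\qquad H=(D^2+B^2)^{1/2},
\]
\[
\phi_t(x)=\max_{0\le y\le1/2}\bigl(\e|\nu_ty|^{2/3}-|x|y\bigr),\qquad
\D_\mu(\lambda)=a\lambda_0+\E\int\bigl(D_t^++\phi_t(D_t)\bigr)dt.
\]
The maximum of $vx+\e|\nu_tm(v)|^{2/3}$ over $v\in[0,1]$ equals $x^++\phi_t(x)$. Also, $\E\int u\lambda\,dt=a\lambda_0$ for $u\in\U$. Hence
\begin{equation}\label{weak}
c_F+\Psi(\mu)\le\D_\mu(\lambda),\qquad c_F\le\D_0(\lambda).
\end{equation}
On $\{X_t>0\}$, we have $\e|\nu_t|^{2/3}\asymp B_t$, and the unique maximizer in $\phi_t(D_t)$ is
\[
m^*_t=\min\Bigl(\frac12,\ \frac{8\mu\nu_t^2}{27|D_t|^3}\Bigr).
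\]
It satisfies $|D_t|m_t^*\le\frac23\e|\nu_tm_t^*|^{2/3}$. Therefore, on this set,
\begin{equation}\label{size}
m^*_t\asymp\frac{\mu\nu_t^2}{H_t^3},\qquad
\phi_t(D_t)\asymp\e|\nu_tm^*_t|^{2/3}\asymp\frac{\mu\nu_t^2}{H_t^2}.
\end{equation}
On $\{X_t=0\}$, both $\nu_t$ and $\phi_t$ vanish.

For $\mu>0$, let $T_0=0$ and $T_{i+1}=T\wedge\inf\{t>T_i:H_t/H_{T_i}\notin(1/2,2)\}$. We call the non-empty intervals $[T_i,T_{i+1})$ {\em epochs} and denote their number by $n_e$. On such an interval put $\bar H_t=H_{T_i}$. Finally, let $\Xi=1+\max_tX_t$.

\begin{lemma}\label{Lepoch}
Uniformly over $\e\in(0,1]$ and martingales with $0\le\lambda_T\le\Xi$,
\[
\E\int H^{-2}d\langle D\rangle\le C/\e,\qquad \E n_e\le C/\e.
\]
\end{lemma}

{\it Proof.} Apply It\^o's formula to $\Phi(D)$, where $\Phi'(x)=\e^{-1}\arctan(x/\e)$. Since $|\Phi'|\le C/\e$, the variable $\int(D^2+\e^2)^{-1}d\langle D\rangle$ has $L_2$ norm at most $C/\e$. Moreover,
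\[
H^{-2}\le(1+\max S^{-4/3})(D^2+\e^2)^{-1}.
\]
The Cauchy--Schwarz inequality gives the first bound.

As a function of $(D,B)$, $\log H$ has a gradient of norm $H^{-1}$ and a Hessian of norm $H^{-2}$. Write $\log H=\log H_0+\tilde M+\tilde A$, with $\tilde M$ a local martingale and $\tilde A$ of finite variation. The process $B\le H$ is a geometric Brownian motion, so It\^o's formula gives
\[
\E\Bigl(\langle\tilde M\rangle_T+\int|d\tilde A|\Bigr)\le
C\E\Bigl(1+\int\frac{d\langle D\rangle}{H^2}+\int\frac{|dA|}{B}\Bigr)\le C/\e.
\]
It\^o's formula for $(\log H_t-\log H_{T_i})^2$ yields
\[
(\log2)^2\,\P(T_{i+1}<T)\le\E\int_{T_i}^{T_{i+1}}\bigl(d\langle\tilde M\rangle+2|d\tilde A|\bigr).
\]
Summing over $i$ gives the second bound. $\Box$

\begin{lemma}\label{Ldual}
For $0\le\mu\le1$, there are $u\in\U$ and a martingale $\lambda$ with $0\le\lambda_T\le\Xi$ such that
\begin{equation}\label{strong}
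\D_\mu(\lambda)\le\Gamma_\mu(u)+C\e^2.
\end{equation}
If $\mu>0$, then also $m(u_t)=m^*_t$ a.e.\ on $\{R^u_t>0,\ X_t>0\}$.
\end{lemma}

{\it Proof.} Consider the function
\[
\Gamma_\mu(v)+\E\Bigl[\Lambda\Bigl(a-\int v\,dt\Bigr)\Bigr]
\]
of a progressively measurable $v$ with values in $[0,1]$ and an $\F_T$-measurable $\Lambda\in[0,\Xi]$. Both sets are convex and weakly compact in $L_2$. The function is concave and norm continuous in $v$, hence weakly upper semicontinuous. It is affine and weakly continuous in $\Lambda$. Under these conditions the minimax theorem of Sion (1958) gives a saddle point $(v,\Lambda)$.

Put $\lambda_t=\E[\Lambda|\F_t]$ and $e=(\int v\,dt-a)^+$. Optimizing in each variable separately, we find that
\[
\D_\mu(\lambda)=\Gamma_\mu(v)-\E[\Xi e],
\]
and that $v_t$ maximizes $vD_t+\e|\nu_tm(v)|^{2/3}$ a.e. Let $u=\pi v$. The last assertion follows because $u=v$ on $\{R^u>0\}$.

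On $\{e>0\}$, the map $\pi$ deletes the last $e$ units of volume. By (\ref{elem}), the integral in $\Gamma_\mu$ decreases by at most $\Xi e+\mu\langle M\rangle_T$. On $\{e=0\}$, it replaces $v$ by $1$ on a final interval, and the integral decreases by at most $\int\phi_t(X_t)\,dt$. This vanishes if $\mu=0$. Otherwise its expectation is at most $C\e^2$, by (\ref{size}) and Lemma \ref{Lepoch} for the zero martingale. This proves (\ref{strong}). $\Box$

\medskip
The schemes for the upper bounds only read the meter, at times that do not depend on $u$. Let $0=t_0,t_1,\dots$ be stopping times that increase strictly until they reach $T$. Let $N_t$ count those in $(0,t]\setminus\{T\}$, and assume that $\E N_T<\infty$. For $t\in[t_j,t_{j+1})$, write $\underline t=t_j$ and $\bar t=t_{j+1}$.

\begin{lemma}\label{Lmeter}
Let $\lambda\ge0$ be a square integrable martingale, and let $\mu\ge0$. There is a scheme with $N^u=N$ and $V^u_T\ge F_u+\mu N_T$ whose initial wealth is at most
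\[
\D_0(\lambda)+\E\int\Ind_{\{X_t>0\}}\bigl(|\lambda_{\bar t}-\lambda_t|-|D_t|\bigr)^+dt+\mu\E N_T.
\]
\end{lemma}

{\it Proof.} Put
\[
V^u_t=\E\Bigl[\int(X_s-\lambda_{\bar s})^+ds+\mu N_T\Bigm|\F_t\Bigr]+a\lambda_0+\int_0^tq^u_{\underline s}\,d\lambda_s.
\]
This martingale depends on $u$ only through past readings, so Definition \ref{scheme} is satisfied. By summation by parts, its last two terms at time $T$ add up to $\int u_t\lambda_{\bar t}\,dt+q^u_T\lambda_T$. Hence $V^u_T\ge F_u+\mu N_T$ whenever $q^u_T\ge0$.

If $X_t=0$, then $(X_t-\lambda_{\bar t})^+=D_t^+=0$. If $X_t>0$, put $\Delta=\lambda_{\bar t}-\lambda_t$ and use
\[
(D_t-\Delta)^+\le D_t^+-\Ind_{\{D_t>0\}}\Delta+(|\Delta|-|D_t|)^+,\qquad \E[\Delta|\F_t]=0.
\]
This gives the bound on the initial wealth. $\Box$

\subsection*{Proofs of the theorems}
{\it Proof of Theorem \ref{Tmain}.} Take $u$ and $\lambda$ from Lemma \ref{Ldual}.

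{\it Upper bound.} Read the meter at the end of each epoch, and whenever $\lambda$ has moved by $\bar H/8$ since the last reading. By the It\^o isometry,
\[
\E N_T\le\E n_e+64\,\E\int\bar H^{-2}d\langle\lambda\rangle.
\]
Since $d\langle\lambda\rangle\le2\nu^2dt+2d\langle D\rangle$, Lemma \ref{Lepoch} and (\ref{size}) give
\[
\mu\E N_T\le C\e^2+C\E\int\phi_t(D_t)\,dt.
\]
Next, $|\lambda_{\bar t}-\lambda_t|\le H_t/2\le(|D_t|+B_t)/2$. On $\{X_t>0\}$, it follows that
\[
\bigl(|\lambda_{\bar t}-\lambda_t|-|D_t|\bigr)^+\le\tfrac12(B_t-|D_t|)^+\le B_t^3/H_t^2\le C\phi_t(D_t).
\]
Lemma \ref{Lmeter}, the inequality $\D_0(\lambda)\ge c_F$ and (\ref{strong}) now yield
\[
\Pi(\mu)\le C(\D_\mu(\lambda)-c_F)+C\e^2\le C\Psi(\mu)+C\e^2.
\]
By Lemma \ref{Luniv}, the right side is at most $C\Psi(\mu)$.

{\it Lower bound.} By Lemma \ref{Ldual} and (\ref{size}), there is a constant $\kappa_2>0$ such that
\[
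p_t=\kappa_2\mu\nu_t^2/\bar H_t^3\le m(u_t)\quad\hbox{a.e.\ on }\{R^u_t>0\}.
\]
For a large constant $k$, put $\Theta=\kappa_2k^{3/2}/\sqrt3$ and
\[
\eta_t=\kappa_2k\e^2\max_{s\le t}S_s^{-2/3},\qquad \alpha=0,\qquad \beta=\inf\{t:R^u_t\le\eta_t\}.
\]
End a round when the integral of $\nu^2/\bar H^2$ over it reaches $k$, when the epoch ends, or at $\beta$, whichever comes first.

Let $y_t\le k$ be the current value of that integral. Since $\bar H$ is constant inside a round,
\[
z_t=\kappa_2\mu y_t/\bar H_{\tau_{j-1}}\le\eta_t,\qquad
\int_{\tau_{j-1}}^tz^2\nu^2\,ds=\kappa_2^2\mu^2y_t^3/3\le(\Theta\mu)^2.
\]
Thus Lemma \ref{Lround} applies with the fee $\Theta\mu$. Each epoch contains at most one short round, so $n_s\le n_e$. Also, $n_o\ge k^{-1}\int_0^\beta\nu^2\bar H^{-2}dt$. By Lemma \ref{Lepoch},
\begin{equation}\label{low}
c(\Theta\mu)\ge\E F_u+\frac{\gamma_0\Theta}{k}\,\E\int_0^\beta\frac{\mu\nu^2}{\bar H^2}\,dt-C_k\e^2,
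\end{equation}
where $C_k$ may depend on $k$.

We have $\Theta/k\to\infty$ as $k\to\infty$. By (\ref{size}), we can fix $k$, independently of $\mu$, so that $\Theta\ge1$ and the middle term in (\ref{low}) is at least $\E\int_0^\beta\e|\nu m(u)|^{2/3}dt$. By (\ref{elem}),
\[
\E\int_\beta^T\e|\nu m(u)|^{2/3}dt\le\mu\E\langle M\rangle_T+\E\eta_T\le C\e^2.
\]
Hence $c(\Theta\mu)\ge\Gamma_\mu(u)-C\e^2$. By (\ref{strong}) and (\ref{weak}), $\Pi(\Theta\mu)\ge\Psi(\mu)-C\e^2$.

Let $u^*$ be optimal and $v\in\U$. The control $v'=(1-\Theta^{-1})u^*+\Theta^{-1}v$ satisfies $m(v')\ge m(v)/\Theta$, so
\[
\Gamma_\mu(v')-c_F\ge\Theta^{-1}\bigl(\Gamma_{\Theta\mu}(v)-c_F\bigr).
\]
It follows that $\Psi(\Theta\mu)\le\Theta\Psi(\mu)\le\Theta\Pi(\Theta\mu)+C\e^2$. By Lemma \ref{Luniv}, this is at most $C\Pi(\Theta\mu)$. $\Box$

\medskip
In the examples we put $t^*=T-a$, $\hat u_t=\Ind_{\{t>t^*\}}$ and $\tilde S_t=e^{-rt}S_t$. If $D\le0$ before $t^*$ and $D\ge0$ after $t^*$, then $\D_0(\lambda)=\E F_{\hat u}$. In this case (\ref{weak}) and (\ref{size}) give
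\begin{equation}\label{late}
\D_0(\lambda)=c_F,\qquad \Psi(\mu)\le C\mu\,\E\int\nu^2H^{-2}dt.
\end{equation}

{\it Proof of Theorem \ref{Trange}.} The functional $I(u)=\E\int|\nu m(u)|^{2/3}dt$ is bounded, so $\Psi(\mu)\le C\e$. Statement (i) follows from Theorem \ref{Tmain} and Lemma \ref{Luniv}.

If the contract is singular, some optimal control has $I>0$, and so $\Psi(\mu)\ge\kappa\e$. Otherwise, let $u_\mu$ maximize $\Gamma_\mu$. Then $\E F_{u_\mu}\to c_F$, so every weak limit point of $u_\mu$ is optimal and has $I=0$. Since $I$ is weakly upper semicontinuous, $\Psi(\mu)\le\e I(u_\mu)=o(\e)$. This proves (ii).

In (iii), the forward price gives $\gamma=1/3$. For real $k\ge1$, take
\[
f(x,t)=e^{r(T-t)}\Bigl(2+{\rm sign}(t-t^*)\,|(t-t^*)/T|^k\Bigr)x,\qquad \lambda=2L\tilde S.
\]
Then $|D_t|\asymp|t-t^*|^kS_t$, and (\ref{late}) gives
\[
\Psi(\mu)\le C\mu\int_0^\infty\frac{ds}{s^{2k}+\e^2}\le C\e^{1+1/k}.
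\]
Replacing $\hat u$ by $1/2$ on $[t^*-h,t^*+h]$ gives $\Psi(\mu)\ge\kappa\e h-Ch^{k+1}$. Take $h$ to be a small multiple of $\e^{1/k}$. Then Theorem \ref{Tmain} gives $\Pi(\mu)\asymp\mu^{(1+1/k)/3}$. $\Box$

\medskip
{\it Proof of Theorem \ref{Tn}.} By definition, $c_n-c_F\ge\Pi(\mu)-\mu n$. Apply Theorem \ref{Trange} with $\mu$ a small multiple of $n^{-3}$, or of $n^{-3/2}$ in the singular case. This gives both lower bounds.

Lemma \ref{Ldual} with $\mu=0$ provides $\lambda\ge0$ with $\D_0(\lambda)=c_F$. For $n$ equally spaced readings,
\[
\E\int|\lambda_{\bar t}-\lambda_t|^2dt\le\frac{T}{n+1}\,\E\lambda_T^2.
\]
Lemma \ref{Lmeter} then gives $c_n-c_F\le Cn^{-1/2}$.

Now let $f(x,t)=x$ and $r>0$, and take $\lambda=Le^{-r(T-t^*)}\tilde S$. Then (\ref{late}) holds and $|D_t|\ge\kappa|t-t^*|\tilde S_t$. For $h\in(0,1)$, read the meter at those points $t^*\pm s_i$ that lie in $(0,T)$, where
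\[
s_0=0,\qquad s_{i+1}=s_i+h^2(1+s_i/h)^{5/4}.
\]
At most $1+2^{-j/4}/h$ indices satisfy $2^j\le1+s_i/h<2^{j+1}$. So there are at most $C/h$ readings.

Put $s=|t-t^*|$. Then $\bar t-t\le\delta$, where $\delta=h^2(1+s/h)^{5/4}$. The variable $(\lambda_{\bar t}-\lambda_t)/\tilde S_t$ is independent of $\F_t$ and has $L_8$ norm at most $C\delta^{1/2}$. Since $(x-y)^+\le\min(x,x^8y^{-7})$ for $x,y>0$,
\[
\E\bigl(|\lambda_{\bar t}-\lambda_t|-|D_t|\bigr)^+\le C\min(\delta^{1/2},\delta^4s^{-7})\le C\min(h,h^3s^{-2}).
\]
The integral over $t$ is at most $Ch^2$. Lemma \ref{Lmeter} with $h=C/n$ gives $c_n-c_F\le Cn^{-2}$ for large $n$, and hence for all $n\ge1$. $\Box$

\medskip
{\it Proof of Theorem \ref{Tcall}.} By Theorem \ref{Tmain}, it suffices to estimate $\Psi$. Here $b_t=LrKe^{-rt}$, so $A$ is non-decreasing. Take
\[
\lambda_t=X_0+M_t+\E[A_{t^*}|\F_t],\qquad D_t=A_t-\E[A_{t^*}|\F_t].
\]
Then (\ref{late}) holds, and $|D_t|=\E[X_{t^*}|\F_t]-X_t$ for $t<t^*$.

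{\it The case $r>0$.} If $t<t^*$ and $X_t>0$, then
\[
|D_t|\ge\E[Y_{t^*}|\F_t]-Y_t\ge\kappa(t^*-t).
\]
After $t^*$, we have $dD_t\ge\kappa\Ind_{\{X_t>0\}}dt$. Therefore
\[
\int\frac{\nu^2}{H^2}\,dt\le C\max S^2\int_0^\infty\frac{dx}{x^2+\e^2\min S^{4/3}}.
\]
The expectation is at most $C/\e$, so $\Psi(\mu)\le C\e^2$. Lemma \ref{Luniv} gives the matching bound.

{\it The case $r=0$: upper bound.} Put $l=\log(1/\e)$. For $t<t^*$, let $s=t^*-t$ and $x_t=\log(S_t/K)$. By put--call parity,
\[
|D_t|=L\min\bigl(\E[(S_{t^*}-K)^+|\F_t],\ \E[(K-S_{t^*})^+|\F_t]\bigr).
\]
Each of the events $\{x_{t^*}\ge\sqrt s\}$ and $\{x_{t^*}\le-\sqrt s\}$ has conditional probability at least $\kappa\exp(-Cx_t^2/s)$. Hence $|D_t|\ge\kappa\sqrt s\exp(-Cx_t^2/s)$. For small $\e$, this exceeds $\sqrt\e$ whenever $s\ge(1+4C\max_tx_t^2)/l$. So the set $\{t<t^*:|D_t|\le\sqrt\e\}$ has expected measure at most $C_1/l$, for a constant $C_1$.

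For $u\in\U$, put $y=\E\int_0^{t^*}u\,dt=\E\int_{t^*}^T(1-u)\,dt$. Then $\E\int m(u)\,dt\le2y$, and H\"older's inequality gives $I(u)\le Cy^{2/3}$. On the other hand,
\[
c_F-\E F_u\ge\E\int_0^{t^*}u|D|\,dt\ge\sqrt\e\,(y-C_1/l)^+.
\]
Consequently,
\[
\Psi(\mu)\le C\e l^{-2/3}+\max_{x\ge0}\bigl(C\e x^{2/3}-\sqrt\e\,x\bigr)\le C\e l^{-2/3}+C\e^2\le C\e l^{-2/3}.
\]

{\it The case $r=0$: lower bound.} For small $h>0$, put $t'=t^*-h$. We change $\hat u$ only after $t'$ and only on $\{S_{t'}>3K\}$. There we use the rate $u=1-h/a$ until
\[
\beta=(T-h)\wedge\inf\{t>t':S_t=2K\}.
\]
Then we use $u=0$ until $q^u_t=T-t$, which takes time at most $h$, and $u=1$ afterwards. This control belongs to $\U$. The difference $|q^u-q^{\hat u}|$ is at most $h$ and vanishes outside $[t',\beta+h]$.

On $\{S_{t'}>3K\}$, the process $A=\ell$ is constant on $[t',\beta]$. Since $S_\beta\ge2K$,
\[
\E[\ell_{\beta+h}-\ell_\beta|\F_\beta]=L\,\E[(K-S_{\beta+h})^+|\F_\beta]\le Ce^{-\kappa/h}.
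\]
With probability bounded away from zero, $S_{t'}>3K$ and $\beta=T-h$. On this event, $m(u)=h/a$ and $|\nu|\ge\kappa$ on an interval of length $a$. Hence
\[
\Psi(\mu)\ge\kappa\e h^{2/3}-Ce^{-\kappa/h}.
\]
Taking $h$ to be a small multiple of $1/l$ gives $\Psi(\mu)\ge\kappa\e l^{-2/3}$. $\Box$

\section*{References}
\begingroup\parindent=0pt\parskip=4pt

Aksamit, A., Guo, I., Liu, S., and Zhou, Z. (2021). Superhedging duality for multi-action options under model uncertainty with information delay. arXiv:2111.14502.

Bayraktar, E., and Zhou, Z. (2013). On an optimal stopping problem of an insider. arXiv:1301.3100.

Bender, C., and Dokuchaev, N. (2017). A first-order BSPDE for swing option pricing: classical solutions. {\it Mathematical Finance} {\bf 27}. arXiv:1402.6444.

Brown, D.B., Smith, J.E., and Sun, P. (2010). Information relaxations and duality in stochastic dynamic programs. {\it Operations Research} {\bf 58}, 785--801.

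Dokuchaev, N. (2013). Controlled options: derivatives with added flexibility. {\it International Journal of Theoretical and Applied Finance} {\bf 16}. Section and theorem numbers refer to arXiv:1012.1412.

Dolinsky, Y., Iron, Y., and Kifer, Y. (2011). Perfect and partial hedging for swing game options in discrete time. {\it Mathematical Finance} {\bf 21}. arXiv:0907.2541.

Ernst, P.A., Rogers, L.C.G., and Zhou, Q. (2017). The value of foresight. {\it Stochastic Processes and their Applications} {\bf 127}, 3913--3927.

Fukasawa, M. (2011). Discretization error of stochastic integrals. {\it Annals of Applied Probability} {\bf 21}, 1436--1465.

Rogers, L.C.G. (2002). Monte Carlo valuation of American options. {\it Mathematical Finance} {\bf 12}, 271--286.

Sion, M. (1958). On general minimax theorems. {\it Pacific Journal of Mathematics} {\bf 8}, 171--176.

\endgroup
\end{document}
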